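\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On Semicircular Mixtures over Lattices:\\ The Mean Analytical Distribution near Zero in Every Dimension}
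\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the operator-valued semicircular mixture whose random variances sit on the edges of a large $D$-dimensional torus. The log-variances are i.i.d.\ with variance $\sigma^2$, and each is the image of a Gaussian variable under a $C^1$ function with positive bounded derivative. This includes log-normal variances and variances uniform on a compact interval of $(0,\infty)$. We determine the mass that the limiting mean distribution gives to $[-\epsilon,\epsilon]$, at every strength of the disorder. For $D=1$ it is asymptotic to $\pi^2\sigma^4/(48|\log\epsilon|^3)$. For $D=2$ it is $\epsilon^{\gamma+o(1)}$, where $\gamma<1$ is an explicit function, with a freezing transition, of a homogenized variance. For $D\geq3$ it is asymptotically linear in $\epsilon$.
\end{abstract}

\section{Introduction}

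In this section we describe a question raised by a random matrix model from wireless communications, our answer, and the earlier work. The results are stated in Sections \ref{Section:Main} and \ref{Section:Scaling} and proved in Section \ref{Section:Proofs}.

Diaz \cite{Diaz} introduced semicircular mixtures to describe multiantenna channels whose statistics are themselves random. The matrix of interest is
\[
H_N=\big(A_{x,y}X_N^{(x,y)}\big)_{x,y=1}^d ,
\]
where the $X_N^{(x,y)}$ are normalized $N\times N$ complex Gaussian matrices, independent up to selfadjointness, and $A$ is an independent symmetric random matrix. As $N\to\infty$, the mean eigenvalue distribution of $H_N$ converges to the mean analytical distribution of the mixture $A\circ{\bf X}$, where ${\bf X}$ has free circular entries. In \cite{Diaz} this distribution is approximated by a Monte-Carlo method, and it is found explicitly when all rows of $A$ have the same norm. This leaves open the basic question of what the randomness of $A$ does to the spectrum.

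We answer this question near the origin for cellular networks in the spirit of Wyner \cite{Wyner}. Transmitters and receivers occupy the even and odd sites of a $D$-dimensional lattice, and the edges carry i.i.d.\ power gains $A_{x,y}^2$. Equivalently, this is Wegner's model with infinitely many orbitals \cite{Wegner}, with random couplings and no on-site terms. We let $N\to\infty$ first and then let the lattice grow, and we call the limiting distribution $F$. The origin matters because the linear minimum mean square error of the channel is $\int(1+\mathrm{snr}\,\lambda^2)^{-1}\dif F(\lambda)$.

With constant gains, $F$ is a semicircle law in every dimension. For log-normal gains, and more generally for those of Definition \ref{Def:Admissible}, we prove that as $\epsilon\to0$
\[
F([-\epsilon,\epsilon])=
\begin{cases}
(1+o(1))\,\pi^2\sigma^4/(48|\log\epsilon|^3), & D=1,\\
\epsilon^{\gamma+o(1)}\ \text{ with } 0<\gamma<1, & D=2,\\
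(c+o(1))\,\epsilon\ \text{ with } 0<c<\infty, & D\geq3,
\end{cases}
\]
where $\sigma^2$ is the variance of $\log A_{x,y}^2$. Thus arbitrarily weak and bounded randomness creates a singularity in dimensions one and two. In higher dimensions no amount of log-normal randomness does.

For a fixed profile the behavior at zero is well understood. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} related boundedness of the density to matrix scaling. Kr\"uger and Renfrew \cite{KR} computed the rational exponents produced by the zero pattern of a finite profile, and Kargin \cite{Kargin} characterized the non-singular matrix semicircles. On each finite torus our profile is non-singular. The singularities above are therefore large-volume effects that these results do not detect.

The one-orbital analogue is the random hopping model. For $D=1$ its mass is asymptotic to $\sigma^2/(4|\log\epsilon|^2)$, as discovered by Dyson \cite{Dyson} and proved in general by Kotowski and Vir\'ag \cite{KV}. Freeness thus changes Dyson's exponent from $2$ to $3$. For $D=2$ a singularity $\epsilon^{o(1)}$ was predicted for one orbital \cite{Gade,MDH}. A power law with a freezing transition was predicted for Dirac fermions in a random vector potential \cite{LFSG,MDH}. The idea that small eigenvalues come from the high points of a log-correlated surface is taken from \cite{MDH}. In our model no such surface is given in advance. It is the solution of a nonlinear equation, the one which scales $(A_{x,y}^2)$ to a doubly stochastic matrix \cite{SK}.

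The main difficulty is that this equation is not uniformly elliptic, even for bounded gains. Theorem \ref{Thm:Elliptic} overcomes this by combining Gaussian concentration with a density estimate modelled on De Giorgi's for minimal surfaces \cite{Giusti}. For $D=2$ we then use homogenization with a Gaussian covariance identity, in the manner of \cite{NS,GM,NV}, and Kistler's multiscale second moment method \cite{Kistler}. For $D=1$ we arrive at a total variation problem, dual to the taut string problem of \cite{LS}, and solve it one level set at a time as in \cite{Chambolle}.

\section{Notation and Setting}

Throughout, $n\geq4$ is even, $\T=\T_n=(\Z/n\Z)^D$ is the nearest neighbor torus and $d=n^D$. The parity of a site is $s_x=(-1)^{x_1+\cdots+x_D}$. We write $|x|$ for the sup distance to the origin, $B_r=\{|x|\leq r\}$, and $\un(x,r)$ for the uniform probability measure on $x+B_r$. The set of edges with exactly one endpoint in $U$ is $\partial U$. Norms without a subscript are Euclidean. Positive constants $c,C$ never depend on $n$.

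Let $\nabla_\alpha f(x)=f(x+\be_\alpha)-f(x)$, with adjoint $\nabla_\alpha^*$. A function $\vartheta$ on the edges is also viewed as a vector field, $\vartheta_\alpha(x)$ being its value on $\{x,x+\be_\alpha\}$. Such fields are multiplied edge by edge. We call $\vartheta$ divergence free if $\nabla^*\vartheta:=\sum_\alpha\nabla_\alpha^*\vartheta_\alpha=0$. For $D=2$, the field $\curl f:=(\nabla_2^*f,-\nabla_1^*f)$ is divergence free.

Let $\Gamma$ be the mean zero solution of $\nabla^*\nabla\Gamma=\delta_0-1/d$, and let $\Gamma\mu$ denote convolution. We use the standard estimates $\Gamma(0)=\|\nabla\Gamma\|^2\leq C$ for $D\geq3$ and, for $D=2$,
\begin{equation}\label{Eq:Green}
|\nabla^k\Gamma(x)|\leq \frac{C}{(1+|x|)^k}\quad(k=1,2),\qquad
\ip{\un(x,r)}{\Gamma\un(y,r')}=\frac1{2\pi}\log\frac{n}{1+|x-y|+r+r'}+O(1).
\end{equation}

Let $\zeta=(\zeta_e)$ be independent standard Gaussian variables indexed by the edges. Put $\zeta^\rho=\rho\zeta+\sqrt{1-\rho^2}\,\tilde\zeta$, where $\tilde\zeta$ is an independent copy. We use three classical facts about functions of $\zeta$, see \cite{Pisier,NV}.
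\begin{itemize}
\item[(G1)] If $S$ is $1$-Lipschitz then $\E e^{a(S-\E S)}\leq e^{a^2/2}$ for all real $a$.
\item[(G2)] For $k\geq2$ we have $\E|S-\E S|^k\leq C_k\E\|\nabla_\zeta S\|^k$.
\item[(G3)] If $S,S'$ and their gradients are square integrable then $\mathrm{Cov}(S,S')=\int_0^1\E\ip{\nabla_\zeta S(\zeta)}{\nabla_\zeta S'(\zeta^\rho)}\dif\rho$.
\end{itemize}

\section{Definitions}

\begin{definition}\label{Def:Admissible}
The log-variances $\xi_e$ are \emph{admissible} if $\xi_e=\psi(\zeta_e)$, where $\psi\in C^1(\R)$, $0<\psi'\leq L$ for some constant $L$, and $\E\xi_e=0$. We set $\sigma^2=\E\xi_e^2$.
\end{definition}

Admissibility is assumed from now on. The centering is only a normalization, since adding a constant to $\psi$ dilates the spectrum.

\begin{example}
The choice $\psi(x)=\sigma x$ gives log-normal shadowing. Up to centering, the definition also covers $e^{\xi_e}$ or $e^{\xi_e/2}$ uniform on any non-degenerate compact interval of $(0,\infty)$. It does not cover Rayleigh amplitudes.
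\end{example}

\begin{definition}
Let $A_{x,y}=e^{\xi_{xy}/2}$ if $x,y\in\T_n$ are neighbors and $A_{x,y}=0$ otherwise. The \emph{lattice mixture} is the Hadamard product ${\bf H}=A\circ{\bf X}$, where ${\bf X}$ is selfadjoint and its entries above the diagonal are free standard circular elements. As in \cite{Diaz}, $F^{\bf H}$ is the distribution of ${\bf H}$ for a given $A$, and $F^{(n)}=\E F^{\bf H}$ is the \emph{mean analytical distribution}. We regard these as measures.
\end{definition}

For $t\geq0$ and $v\in\R^{\T}$ consider the convex function
\[
\Phi_t(v)=\sum_{e=\{x,y\}}e^{\xi_e+v_x+v_y}+t\sum_xe^{v_x}-\sum_xv_x .
\]
Its critical points are the solutions of
\begin{equation}\label{Eq:QVE}
q_x+\sum_{y\sim x}p_{xy}=1,\qquad\text{where}\quad p_{xy}=e^{\xi_{xy}+v_x+v_y},\quad q_x=te^{v_x}.
\end{equation}
For $t>0$ there is a unique minimizer $v^t$, with associated $p^t,q^t$. The function $\Phi_0$ is strictly convex and coercive in the edge variables $v_x+v_y$. Its minimizer therefore exists and is unique up to adding a multiple of $s$.

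\begin{definition}
Let $v^0$ be the minimizer of $\Phi_0$ with $\sum_xs_xv^0_x=0$. The associated doubly stochastic matrix $p=p^0$ is the \emph{scaled profile}, and $h_x=s_xv_x^0$ is the \emph{scaling potential}.
\end{definition}

By the implicit function theorem $v^0$ is smooth in $\xi$. Both $v^t$ and $p^t$ are equivariant under the symmetries of $\T$. In particular $\E p_e=1/(2D)$.

\section{The Mean Analytical Distribution near Zero}\label{Section:Main}

Put
\[
\theta_n(t)=\int_\R\frac{t^2}{t^2+\lambda^2}\dif F^{(n)}(\lambda).
\]
The first proposition constructs the limit and allows us to study it on finite tori.

\begin{proposition}\label{Prop:Limit}
The measures $F^{(n)}$ converge weakly to a symmetric probability measure $F$. Let $\theta=\lim\theta_n$ and $\calN(\epsilon)=F([-\epsilon,\epsilon])$. For $t,\epsilon>0$ and $K>2$,
\begin{gather}
\big|\sqrt{\theta_n(t)}-\sqrt{\theta(t)}\big|\leq C(1+|\log t|)/n,\label{Eq:FiniteSize}\\
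(1-2/K)\,\theta(\epsilon/K)\leq\calN(\epsilon)\leq(1+K^{-2})\,\theta(K\epsilon).\label{Eq:Tauber}
\end{gather}
\end{proposition}

\begin{theorem}\label{Thm:Main}
For admissible log-variances the following hold as $\epsilon\to0$.
\begin{itemize}
\item[(a)] If $D=1$ then $\displaystyle\calN(\epsilon)\sim\frac{\pi^2\sigma^4}{48\,|\log\epsilon|^3}$.
\item[(b)] If $D=2$, let $\kappa\in(0,\infty)$ be the constant of Theorem \ref{Thm:GFF} and let $\beta=\kappa/(8\pi)$. Then $\calN(\epsilon)=\epsilon^{\gamma+o(1)}$, where
\[
\gamma=\frac1{1+\beta}\quad\text{if }\beta\leq1,\qquad\gamma=\frac1{2\sqrt\beta}\quad\text{if }\beta\geq1 .
\]
\item[(c)] If $D\geq3$ then $\calN(\epsilon)/\epsilon$ converges to a finite positive limit.
\end{itemize}
\end{theorem}

In the log-normal case $\beta\geq\sigma^2/(8\pi)$, and $\beta\leq C\sigma^2$ for $\sigma\leq1$. So both regimes in (b) occur, and $\gamma$ tends to $1$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$.

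By the central limit theorem of \cite{Diaz}, the normalized sum ${\bf S}_m$ of $m$ independent and free copies of ${\bf H}$ has mean moments converging to those of a semicircle law. In low dimensions the singularity nevertheless survives every finite amount of averaging.

\begin{corollary}\label{Cor:CLT}
Let the variances be log-normal and $m\geq1$. The large-volume limit of the mean analytical distribution of ${\bf S}_m$ gives $[-\epsilon,\epsilon]$ mass $O(\epsilon)$ if and only if $D\geq3$.
\end{corollary}

\section{The Scaled Profile and the Scaling Potential}\label{Section:Scaling}

Parts (b) and (c) rest on two results about matrix scaling in a random environment. The first says that the scaled profile does not degenerate.

\begin{theorem}\label{Thm:Elliptic}
Let $D\geq2$. There are $c,C>0$, depending only on $D$ and $L$, such that for all $n$ and all $R\geq2$
\[
\P(p_e<e^{-R})\leq C\exp(-cR^2/\log R).
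\]
In particular $\sup_n\E p_e^{-k}<\infty$ for every $k$.
\end{theorem}

The second says that in the plane $h$ has the exponential moments of a Gaussian free field, to logarithmic accuracy.

\begin{theorem}\label{Thm:GFF}
Let $D=2$. There is $\kappa\in(0,\infty)$, given by (\ref{Eq:Kappa}), with the following property. For each fixed $K$,
\[
\log\E e^{\ip\mu h}=\frac\kappa2\ip\mu{\Gamma\mu}+o(\log n)
\]
uniformly over $\mu=\sum_{i=1}^K\lambda_i\un(x_i,r_i)$ with $|\lambda_i|\leq K$ and $0\leq r_i\leq n/4$. In the log-normal case $\kappa\geq\sigma^2$, and $\kappa\leq C\sigma^2$ for $\sigma\leq1$.
\end{theorem}

\section{Proofs of the Main Results}\label{Section:Proofs}

\subsection*{The variational problem}

By \cite{HRS}, for $t>0$ the matrix-valued Cauchy transform $G_{\bf H}({\rm i}t{\rm I})$ is the unique matrix $G$ with negative imaginary part such that $({\rm i}t{\rm I}-\eta(G))G={\rm I}$. Here $\eta(G)$ is diagonal with entries $\sum_yA_{x,y}^2G_{y,y}$, see \cite[Lemma 1]{Diaz}. Equation (\ref{Eq:QVE}) shows that $G=-{\rm i}\,\mathrm{diag}(e^{v^t_x})$. Hence
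\[
Q(t):=\sum_xq_x^t=d\int_\R\frac{t^2}{t^2+\lambda^2}\dif F^{\bf H}(\lambda),\qquad \theta_n(t)=\E q^t_x .
\]
In particular $Q$ is increasing. The function $M(t)=\min\Phi_t$ is concave and $tM'(t)=Q(t)$, so $Q(t)/t$ is non-increasing. With $\phi(a)=e^a-1-a$, equation (\ref{Eq:QVE}) at $t=0$ gives
\begin{equation}\label{Eq:Expand}
\Phi_t(v^0+k)-M(0)=\sum_{e=\{x,y\}}p_e\,\phi(k_x+k_y)+t\sum_xe^{v_x^0+k_x}.
\end{equation}
Taking $k=0$ and using concavity we obtain
\begin{equation}\label{Eq:QZ}
Q(t)\leq M(t)-M(0)\leq tZ,\qquad Z:=\sum_xe^{s_xh_x}.
\end{equation}

\begin{lemma}\label{Lemma:Compare}
Let $(p,q)$ and $(p',q')$ be formed from $(\xi,v)$ and $(\xi',v')$ with the same $t\geq0$, and let $k=v'-v$.
\begin{itemize}
\item[(a)] If both solve (\ref{Eq:QVE}) on $\T$, then $\|p'-p\|\leq\|\xi'-\xi\|$ and
\[
\sum_e(p_e'-p_e)\log(p'_e/p_e)+4\|\sqrt{q'}-\sqrt q\|^2\leq\|\xi'-\xi\|^2 .
\]
\item[(b)] Suppose that both solve (\ref{Eq:QVE}) on the support of a function $\chi\geq0$, and that $\xi=\xi'$ on the edges meeting this support. Then
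\[
8\sum_x\chi_x^2(\sqrt{q'_x}-\sqrt{q_x})^2+\sum_{\{x,y\}}\frac{\chi_x^2+\chi_y^2}2(p'_{xy}-p_{xy})^2\leq\sum_{\{x,y\}}(\chi_x-\chi_y)^2(k_x-k_y)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $(q'_x-q_x)k_x\geq4(\sqrt{q_x'}-\sqrt{q_x})^2$. Since $p_e,p_e'\leq1$, we also have $(p_e'-p_e)\log(p_e'/p_e)\geq(p_e'-p_e)^2$. Subtract the two equations, multiply by $k_x$ and sum. This gives
\[
\sum_e(p_e'-p_e)\log(p'_e/p_e)+\sum_x(q_x'-q_x)k_x=\ip{p'-p}{\xi'-\xi},
\]
and (a) follows from the Cauchy--Schwarz inequality. For (b) multiply by $\chi_x^2k_x$ instead, and write
\[
\chi_x^2k_x+\chi_y^2k_y=\bar\chi^2(k_x+k_y)+\tfrac12(\chi_x^2-\chi_y^2)(k_x-k_y),\qquad\bar\chi^2=\tfrac12(\chi_x^2+\chi_y^2).
\]
Here $k_x+k_y=\log(p_{xy}'/p_{xy})$ and $\frac12|\chi_x^2-\chi_y^2|\leq\bar\chi|\chi_x-\chi_y|$. Now use $ab\leq(a^2+b^2)/2$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{Prop:Limit}}]
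We may assume $n$ large. For $n'\geq n$, couple the two tori so that the weights agree on the edges meeting $B_{n/3}$. Let $\chi$ be $C/n$-Lipschitz, equal to $1$ on $B_{n/6}$ and supported in $B_{n/3}$. From (\ref{Eq:QVE}),
\[
t\leq e^{-v_x^t}\leq t+t^{-1}\textstyle\sum_{y\sim x}e^{\xi_{xy}},
\]
so $\E k_x^2\leq C(1+|\log t|)^2$. Moreover $\E(\sqrt{q_x'}-\sqrt{q_x})^2\geq(\sqrt{\theta_{n'}}-\sqrt{\theta_n})^2$. Lemma \ref{Lemma:Compare}(b) now shows that $\theta_n$ converges and that (\ref{Eq:FiniteSize}) holds. The $F^{(n)}$ are symmetric with second moment $2D\,\E e^{\xi_e}$, so they are tight. Their limit points are determined by $\theta$, which proves weak convergence.

The upper bound in (\ref{Eq:Tauber}) is a pointwise comparison of integrands. A second such comparison gives $\theta(\epsilon/K)\leq\calN(\epsilon)+2K^{-2}\theta(\epsilon)$. Since $\theta(t)/t$ is non-increasing, $\theta(\epsilon)\leq K\theta(\epsilon/K)$, and the lower bound follows.
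\end{proof}

\subsection*{Dimension one}

Let $D=1$, label the edge $\{i,i+1\}$ by $i$, and put $\eta_i=(-1)^i\xi_i$. For $S\subset\Z/n\Z$ let
\[
\calE_\mu(S)=\sum_{i\in S}(\eta_i-\mu)-T|\partial S|,\qquad f_n(\mu,T)=\frac1n\E\max_S\calE_\mu(S).
\]
A shift by one shows that $f_n$ does not change when $\eta$ is replaced by $-\eta$.

\begin{lemma}\label{Lemma:Chain}
Let $\mu_T=T^{-3/4}$. As $T\to\infty$,
\[
\limsup_n\Big|\int_0^{\mu_T}f_n(\mu,T)\dif\mu-\frac{\pi^2\sigma^4}{96T^2}\Big|+\limsup_n\int_{\mu_T}^1f_n(\mu,T)\dif\mu=o(T^{-2}).
\]
\end{lemma}

\begin{proof}
Since $0\leq f_n\leq\E|\xi_e|$ for $\mu>0$, we may take limits in $n$ for each $\mu$ separately. The maximum of $\calE_\mu$ is at most the sum of the positive parts $\calE_\mu(S)_+$ over all arcs $S$ and the whole cycle. Use $x_+\leq e^{ax}/a$ with $a=\mu/L^2$, and (G1). This gives $\limsup_nf_n\leq C\mu^{-3}e^{-2\mu T/L^2}$, which handles $\mu\geq\mu_T$.

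Let $0<\mu\leq\mu_T$ and $x_i=\eta_i-\mu$. Cutting the cycle open changes the maximum by $O(T)$. On the resulting path, let $m_i^{\rm in}$ and $m_i^{\rm out}$ be the best values of the first $i$ terms, given that $i+1$ is in or out of $S$. They start from $0$ and satisfy
\[
m_i^{\rm in}=\max(m_{i-1}^{\rm in}+x_i,\ m_{i-1}^{\rm out}-T),\qquad
m_i^{\rm out}=\max(m_{i-1}^{\rm in}+x_i-T,\ m_{i-1}^{\rm out}).
\]
Thus $\Delta_i=m_i^{\rm in}-m_i^{\rm out}$ is the point of $[-T,T]$ nearest to $\Delta_{i-1}+x_i$. Put $U_i^\pm=(\pm(\Delta_{i-1}+x_i)-T)_+$ and $u^\pm=n^{-1}\sum_i\E U_i^\pm$. We have $m_i^{\rm out}-m_{i-1}^{\rm out}=U_i^+$ and $\Delta_i-\Delta_{i-1}=x_i-U_i^++U_i^-$. Therefore
\[
f_n=u^++O(T/n),\qquad u^-=u^++\mu+O(T/n).
\]

Now let $a=2\mu/\sigma^2$ and choose $\Psi$ with $\Psi'(x)=(e^{a(x+T)}-1)/(e^{2aT}-1)$. Then $\Psi'(-T)=0$, $\Psi'(T)=1$ and
\[
\tfrac12\sigma^2\Psi''-\mu\Psi'=f:=\frac{\mu}{e^{4\mu T/\sigma^2}-1}\leq\frac{\sigma^2}{4T}.
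\]
Also $\Psi'''=a\Psi''$ and $0\leq\Psi''(x)\leq CT^{-3/4}e^{a(x-T)}$. Taylor's formula yields
\begin{align*}
\E[\Psi(\Delta_{i-1}+x_i)-\Psi(\Delta_{i-1})]&=f+O(T^{-3/2}),\\
\E[\Psi(\Delta_{i-1}+x_i)-\Psi(\Delta_i)]&=\E U_i^++O\big(T^{-3/4}\log T\;\E(U_i^++U_i^-)+T^{-2}\big).
\end{align*}
In the second line we used $U_i^\pm\leq|x_i|$ and discarded the event $|x_i|>\log T$ by (G1). Subtract the two lines and sum over $i$. The left side telescopes to $O(T)$, and so
\[
\limsup_n|f_n-f|\leq CT^{-3/2}\log T.
\]
The integral of this error over $[0,\mu_T]$ is $o(T^{-2})$. Finally $\int_0^\infty f\dif\mu=\frac{\pi^2}6\big(\frac{\sigma^2}{4T}\big)^2$, and the range $\mu>\mu_T$ contributes $o(T^{-2})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Main}(a)}]
Let $t=e^{-T}$. The inequality $e^a\geq p(a+1-\log p)$, which is an equality at $p=e^a$, shows that
\[
M(t)=\max\Big\{\sum_ip_i(\xi_i+1-\log p_i)+\sum_iq_i(1-T-\log q_i)\ :\ p,q\geq0,\ p_{i-1}+p_i+q_i=1\Big\}.
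\]
Write $p_i=\frac12+(-1)^ij_i$. Then $q_i=|j_i-j_{i-1}|$, and $\sum_iq_i$ is the total variation $\TV(j)$. Put $c_0=\frac12(1+\log2)$ and $\omega(y)=\int_0^y\log(1+2\lambda)\dif\lambda$. The quantity being maximized equals
\begin{equation}\label{Eq:Objective}
nc_0+\tfrac12\sum_i\xi_i+\sum_ij_i\eta_i-\sum_i\omega((-1)^ij_i)-T\,\TV(j)+\sum_iq_i(1-\tfrac12\log2-\log q_i).
\end{equation}
Each term of the last sum lies between $0$ and $3q_i\log T+T^{-3}$.

For the upper bound use $\omega(y)\geq\omega(|y|)$. Decompose $j$ into its level sets $\{\pm j>\lambda\}$, $0<\lambda<\frac12$, and substitute $\mu=\log(1+2\lambda)$. This gives
\[
\E M(t)/n\leq c_0+T^{-3}+\int_0^{\log2}f_n(\mu,T-3\log T)\,e^\mu\dif\mu .
\]

For the lower bound let $T'=T+\sqrt T+1$. For $\mu\in\R$ let $S_\mu$ maximize $\calE_\mu$, with $T'$ in place of $T$. If $\mu<\mu'$, submodularity of $|\partial S|$ gives
\[
\calE_\mu(S_\mu\cup S_{\mu'})+\calE_{\mu'}(S_\mu\cap S_{\mu'})\geq\calE_\mu(S_\mu)+\calE_{\mu'}(S_{\mu'})+(\mu'-\mu)|S_{\mu'}\setminus S_\mu|,
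\]
so $S_{\mu'}\subset S_\mu$. Also, the complement of $S_{-\mu}$ maximizes $\calE_\mu$ for the field $-\eta$. Define
\[
J=\frac12\int_0^{\mu_{T'}}\big(1_{S_\mu}-1_{S_{-\mu}^c}\big)\dif\mu .
\]
Because the sets are nested,
\[
\frac1n\E\Big[\sum_iJ_i\eta_i-\sum_iJ_i^2-T'\,\TV(J)\Big]\geq\int_0^{\mu_{T'}}f_n(\mu,T')\dif\mu .
\]
Set $j_i=J_i$ for even $i$ and $j_i=\max(J_{i-1},J_i,J_{i+1})$ for odd $i$. This $j$ satisfies the constraints. Moreover $|j|\leq T^{-3/4}$, and both $\TV(j)$ and $\sum_i|j_i-J_i|$ are at most $\TV(J)$. Since $\omega(y)\leq y^2+C|y|^3$, for large $T$ we get
\begin{align*}
\sum_i\omega((-1)^ij_i)&\leq\sum_iJ_i^2+\TV(J)+CnT^{-9/4},\\
\sum_i(J_i-j_i)\eta_i&\leq\sqrt T\,\TV(J)+\sum_i(|\eta_i|-\sqrt T)_+ .
\end{align*}
Insert these estimates in (\ref{Eq:Objective}). Together with the upper bound and Lemma \ref{Lemma:Chain}, this proves
\[
\limsup_n\Big|\frac{\E M(e^{-T})}n-c_0-\frac{\pi^2\sigma^4}{96T^2}\Big|=o(T^{-2}).
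\]
Since $tM'(t)=Q(t)$, for each $a>1$ we obtain
\[
\int_T^{aT}\theta(e^{-u})\dif u\sim\frac{\pi^2\sigma^4}{96T^2}(1-a^{-2}).
\]
As $\theta$ is monotone, letting $a\downarrow1$ gives $\theta(e^{-T})\sim\pi^2\sigma^4/(48T^3)$. Now apply (\ref{Eq:Tauber}) and let $K\to\infty$.
\end{proof}

\subsection*{Ellipticity}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Elliptic}}]
Define the flow from $x$ to a neighbor $y$ by $j(x,y)=s_x(\frac1{2D}-p_{xy})$, and let $j_\alpha(x)=j(x,x+\be_\alpha)$. This flow is antisymmetric and divergence free, with $|j|\leq1$ and $\E j=0$. By Lemma \ref{Lemma:Compare}(a) it is an $L$-Lipschitz function of $\zeta$.

For an edge $e=\{x,y\}$ with $x$ even we have $p_e=e^{\xi_e+h_x-h_y}\leq1$. Call $e$ \emph{steep} if $h_y>h_x$ and $p_e<\frac1{4D}$, and \emph{tame} otherwise. On a tame edge $|h_x-h_y|\leq|\xi_e|+\log4D$. If $U=\{h>\lambda\}$ and $e\in\partial U$, then
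\begin{equation}\label{Eq:Inflow}
\text{the flow into $U$ through $e$ is at least }\tfrac1{4D}-2\cdot1_{\{e\text{ is tame}\}}.
\end{equation}
We will deduce that every level surface contains many tame edges. It is enough to consider large integers $R$. A small constant $\delta=\delta(D)$ is chosen below.

\emph{Step 1: a potential for the flow.} Suppose $R\leq n/4$. Let $\bar j$ be the spatial mean of $j$, and on $B_R$ put
\[
\Xi_{\alpha\nu}(x)=(\nabla_\alpha\Gamma j_\nu-\nabla_\nu\Gamma j_\alpha)(x)-(\nabla_\alpha\Gamma j_\nu-\nabla_\nu\Gamma j_\alpha)(0)+\frac{x_\nu\bar j_\alpha-x_\alpha\bar j_\nu}{D-1}.
\]
Then $\Xi$ is antisymmetric, and $\sum_\alpha\nabla_\alpha^*\Xi_{\alpha\nu}=j_\nu$ on $B_{R-1}$. Each $\Xi_{\alpha\nu}(x)$ is a deterministic linear functional of $j$ whose squared norm is at most $C(\Gamma(0)-\Gamma(x)+R^2/d)\leq C\log R$. By (G1), the event $\Omega_R=\{\max_{B_R}|\Xi|\leq\delta R\}$ fails with probability at most $CR^De^{-cR^2/\log R}$. If $R>n/4$, let $\Omega_R$ be the whole space.

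\emph{Step 2: density estimates.} Fix an edge $e_0=\{0,y\}$ and a level $h_0<\lambda<h_y$. Let $\partial_r$ be the set of edges of $\partial U$ contained in $B_r$, and let $\tau(r)$ be the number of tame ones. Put $R'=\min(R,\lfloor n/4\rfloor)$ and suppose that
\begin{equation}\label{Eq:FewTame}
\tau(r)\leq\delta r^{D-1}\qquad\text{for all }1\leq r\leq R'.
\end{equation}
Let $V(r)=|U\cap B_r|$ and $r<R'$. The boundary of $U\cap B_r$ consists of edges of $\partial_{r+1}$, including all of $\partial_r$, and of at most $V(r+1)-V(r)$ other edges. The net flow through it is zero. So (\ref{Eq:Inflow}) gives
\begin{equation}\label{Eq:Growth}
|\partial(U\cap B_r)|\leq5D\,(V(r+1)-V(r))+8D\,\tau(r+1).
\end{equation}
In particular $|\partial_r|\leq Cr^{D-1}$.

By the isoperimetric inequality, the left side of (\ref{Eq:Growth}) is at least $V(r)^{1-1/D}$. Let $a=2^{-D}/(10D)$. If $V(r)\geq(ar)^D$ and $\delta$ is small, it follows that
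\[
V(r+1)-V(r)\geq(ar)^{D-1}/(10D)\geq a^D((r+1)^D-r^D).
\]
As $V(1)\geq1$, induction gives $V(r)\geq(ar)^D$ for $r\leq R'$. The same argument applies to the complement of $U$, with the flow reversed. The relative isoperimetric inequality in a cube then yields $|\partial_r|\geq c_1r^{D-1}$ for $r\leq R'$, where $c_1$ does not depend on $\delta$.

\emph{Step 3: tame edges.} Suppose that $R\leq n/4$ and that $\Omega_R$ and (\ref{Eq:FewTame}) hold. Let $0\leq\chi\leq1$ be $C/R$-Lipschitz, equal to $1$ on $B_{R/2}$ and supported in $B_{R-3}$. Summation by parts and the antisymmetry of $\Xi$ give
\[
\sum_{x,\nu}\chi(x)j_\nu(x)\nabla_\nu1_U(x)=\sum_{x,\alpha,\nu}\Xi_{\alpha\nu}(x)\nabla_\alpha\chi(x)\nabla_\nu1_U(x+\be_\alpha).
\]
By (\ref{Eq:Inflow}), the left side is at least $\frac{c_1}{4D}\lfloor R/2\rfloor^{D-1}-2\delta R^{D-1}$. The right side is at most $C\delta|\partial_{R-1}|\leq C\delta R^{D-1}$. For small $\delta$ this is a contradiction, so (\ref{Eq:FewTame}) fails on $\Omega_R$.

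If $R>n/4$ and (\ref{Eq:FewTame}) holds, then $|\partial U|\geq cn^{D-1}$ by Step 2. The total flow into $U$ is zero, so by (\ref{Eq:Inflow}) at least $|\partial U|/(8D)$ edges of $\partial U$ are tame.

Let $|e|$ be the larger norm of the two endpoints of $e$, and put $w_e=|e|^{1-D}1_{\{|e|\leq2R\}}$. In all cases we have shown that, on $\Omega_R$, the tame edges of $\partial U$ have total $w$-weight at least $c$. Integrating over $\lambda$ gives
\[
c\,(h_y-h_0)_+\leq\sum_ew_e(|\xi_e|+\log4D)\qquad\text{on }\Omega_R .
\]
The right side has mean at most $CR$ and Lipschitz constant at most $C\sqrt{\log R}$. Since $\log(1/p_{e_0})=h_y-h_0-\xi_{e_0}$, (G1) gives $\P(p_{e_0}<e^{-CR})\leq CR^De^{-cR^2/\log R}$. Adjusting the constants proves the theorem.
\end{proof}

From now on $D\geq2$. On an edge $e=\{x,x+\be_\alpha\}$ we have
\begin{equation}\label{Eq:Gradh}
\nabla_\alpha h(x)=s_x(\xi_e-\log p_e).
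\end{equation}
Thus $\nabla h$ has exponential moments of all orders, uniformly in $n$. Also $|\E h_x|=\frac12|\E\log p_e|\leq C$. For a deterministic field $\vartheta$ put $S_\vartheta=\ip\vartheta{\nabla h}-\E\ip\vartheta{\nabla h}$.

\begin{lemma}\label{Lemma:Moments}
\begin{itemize}
\item[(a)] Let $I$ be the unique field of the form $p\nabla V$ with $\nabla^*I=\nabla^*\vartheta$. For $e=\{x,x+\be_\alpha\}$ we have $\partial S_\vartheta/\partial\zeta_e=s_x\psi'(\zeta_e)I_e$. Moreover $\|I\|^2\leq\sum_e\vartheta_e^2/p_e$ and $\E S_\vartheta^2\leq C\|\vartheta\|^2$.
\item[(b)] If $\|\vartheta\|_3\leq K$ then $\E e^{|S_\vartheta|}\leq C_K\exp(C\|\vartheta\|^2)$, where $C$ does not depend on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let a dot denote a derivative in $\xi$, and let $s\dot\xi$ be the field with value $s_x\dot\xi_e$ on $e$. By (\ref{Eq:QVE}) and (\ref{Eq:Gradh}), $p(s\dot\xi-\nabla\dot h)$ is divergence free. Hence
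\[
\ip\vartheta{\nabla\dot h}=\ip{\nabla V}{p\nabla\dot h}=\ip I{s\dot\xi}.
\]
The field $I$ minimizes $\sum_eI_e^2/p_e$ among fields with its divergence, and $p\leq1$. This gives the bound on $\|I\|$. The variance bound follows from (G2) and Theorem \ref{Thm:Elliptic}.

(b) By (a), Theorem \ref{Thm:Elliptic} and Markov's inequality, there is a closed set $\Omega_0$ of probability at least $\frac12$ on which
\[
|S_\vartheta|\leq C\|\vartheta\|,\qquad\sum_e\vartheta_e^2/p_e\leq C\|\vartheta\|^2,\qquad\|\vartheta/p\|_4\leq C\|\vartheta\|_4 .
\]
Let $\zeta'$ be at distance $r$ from $\zeta\in\Omega_0$, and put $\ell=\log(p'/p)$. Since $(e^a-1)a\geq\frac12\min(a^2,|a|)$, Lemma \ref{Lemma:Compare}(a) gives $\sum_ep_e\min(\ell_e^2,|\ell_e|)\leq2L^2r^2$. Use (\ref{Eq:Gradh}), treating the edges with $|\ell_e|\leq1$ and $|\ell_e|>1$ separately. We find
\[
|S_\vartheta(\zeta')|\leq C(1+r)\|\vartheta\|+Cr^2\|\vartheta\|_4 .
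\]
By (G1), $\E\exp(\mathrm{dist}(\zeta',\Omega_0)^2/4)\leq C$ for Gaussian $\zeta'$. This proves the claim when $\|\vartheta\|_4\leq c$.

In general write $\vartheta=\vartheta'+\vartheta''$, where $\vartheta'$ keeps the entries of modulus at most $\delta$. Then $\|\vartheta'\|_4^4\leq\delta K^3$, so the previous case applies to $2\vartheta'$ for small $\delta=\delta(K)$. The field $\vartheta''$ has at most $(K/\delta)^3$ non-zero entries, each of modulus at most $K$. Hence $\E e^{2|S_{\vartheta''}|}\leq C_K$ by H\"older's inequality. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Main}(c)}]
We have $h_0=\ip{\nabla\Gamma}{\nabla h}$ and $\|\nabla\Gamma\|_3\leq\|\nabla\Gamma\|\leq C$. Lemma \ref{Lemma:Moments}(b) gives $\E Z\leq Cd$, so $\theta(t)\leq Ct$ by (\ref{Eq:QZ}). By monotonicity, $\theta(t)/t=\int t(t^2+\lambda^2)^{-1}\dif F(\lambda)$ has a finite positive limit $a$ as $t\to0$. Loomis' theorem \cite{Loomis} states that if the Poisson integral of a positive measure has a finite vertical limit at a point, then the symmetric derivative of the measure exists there and equals that limit. Thus $\calN(\epsilon)\sim2a\epsilon/\pi$.
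\end{proof}

\subsection*{Dimension two}

Let $D=2$ and let $\zeta$ be indexed by the edges of $\Z^2$. We build each torus from the edges $\{x,x+\be_\alpha\}$ with $x\in(-n/2,n/2]^2$, and denote its scaled profile by $p^{(n)}$. A function of $\zeta$ is identified with the stationary field formed by its translates. It is \emph{local} if it is smooth, depends on finitely many coordinates, and is bounded with bounded gradient. Local functions also define stationary fields on all large tori.

\begin{lemma}\label{Lemma:Corrector}
The variables $p^{(n)}_e$ converge in $L^2$ to a stationary field $p^\infty$, equivariant under the lattice symmetries. For $\alpha=1,2$ define the following fields, where $\varphi$ ranges over local functions.
\begin{itemize}
\item[-] $\bg^\alpha$ is the element of least norm in the closure of $\{\be_\alpha+\nabla\varphi\}$ for the squared norm $\E[g\cdot p^\infty g]$.
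\item[-] $\bc^\alpha$ is the element of least norm in the closure of $\{\be_\alpha+\curl\varphi\}$ for the squared norm $\E[c\cdot c/p^\infty]$.
\end{itemize}
Then $\bc^\alpha=\bar r\,p^\infty\bg^\alpha$ for a constant $\bar r>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lemma:Moments}(a) and (\ref{Eq:Green}), $\E(h_x-h_0)^2\leq C\log(2+|x|)$ on every torus. Apply Lemma \ref{Lemma:Compare}(b) with $t=0$ to the solutions $v^0-h_0s$ on $\T_n$ and $\T_{n'}$, where $n'\geq4n$. With the cutoff used for Proposition \ref{Prop:Limit} we get
\[
\sum_{x\in B_{n/6}}\E\big(p_\alpha^{(n')}(x)-p_\alpha^{(n)}(x)\big)^2\leq C\log n .
\]
Translate each term to the origin in $\T_{n'}$ and average. This shows that $p_\alpha^{(n')}(0)$ is within $C\sqrt{\log n}/n$ in $L^2$ of a function of finitely many coordinates which does not depend on $n'$. Convergence and equivariance follow. By Theorem \ref{Thm:Elliptic}, $1/p^\infty$ has all moments.

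The rest is a uniqueness argument for correctors, compare \cite{BS}. By H\"older's inequality both norms dominate the $L^{3/2}$ norm. So $\bg^\alpha$ is a gradient, $\bc^\alpha$ is divergence free, and both have mean $\be_\alpha$. Minimality says that $p^\infty\bg^\alpha$ is divergence free and that $\bc^\alpha/p^\infty$ is a gradient. It also gives
\[
\E[\be_\nu\cdot\bc^\alpha/p^\infty]=\E[\bc^\nu\cdot\bc^\alpha/p^\infty],
\]
and by symmetry this equals $\bar r\delta_{\alpha\nu}$ for some $\bar r>0$. Therefore $\bc^\alpha/p^\infty-\bar r\bg^\alpha=\nabla V$, where $\nabla V$ is stationary with mean zero and finite energy, and $\nabla^*(p^\infty\nabla V)=0$.

Let $V_r$ be the mean of $V$ on $B_{2r}$. By the ergodic theorem, the interpolated functions $r^{-1}(V(r\,\cdot)-V_r)$ almost surely tend to zero weakly in $W^{1,3/2}([-2,2]^2)$. By Rellich's theorem they tend to zero in $L^2$. Since $p^\infty\leq1$, Caccioppoli's inequality gives
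\[
\sum_{B_r}\nabla V\cdot p^\infty\nabla V\leq Cr^{-2}\sum_{B_{2r}}(V-V_r)^2=o(r^2).
\]
A second use of the ergodic theorem shows that $\nabla V=0$.
\end{proof}

Write $\psi'$ for the field $(\psi'(\zeta_e))_e$. By symmetry there is a function $\Lambda$ such that
\begin{equation}\label{Eq:Kappa}
\E\big[(\psi'\bc^\alpha)(\zeta)\cdot(\psi'\bc^\nu)(\zeta^\rho)\big]=\Lambda(\rho)\delta_{\alpha\nu},\qquad\text{and we define}\quad\kappa=\int_0^1\Lambda(\rho)\dif\rho .
\end{equation}
The Hermite expansion shows that $\Lambda$ is a power series with non-negative coefficients. Since $\psi'\bc^1\neq0$, we have $\kappa>0$. Moreover $\kappa\leq\Lambda(1)\leq L^2\E[1/p_e^\infty]$ by minimality of $\bc^1$. In the log-normal case $\kappa\geq\Lambda(0)=\sigma^2$, and $\E[1/p_e^\infty]$ is bounded for $\sigma\leq1$ by Theorem \ref{Thm:Elliptic}. This proves the stated bounds on $\kappa$.

\begin{proof}[{\bf Proof of Theorem \ref{Thm:GFF}}]
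Fix a small $\delta>0$. Unsubscripted constants may depend on $K$ but not on $\delta$. We call an event \emph{overwhelming} if its complement has probability $O_{k,\delta}(n^{-k})$ for every $k$, uniformly in $\mu$ and $\rho$.

\emph{Step 1: smoothing.} Let $m=\lfloor n^\delta\rfloor$, $f=\Gamma\mu*\un(0,m)$ and $w(x)=(m+\min_i|x-x_i|)^{-1}$. From (\ref{Eq:Green}),
\[
|\nabla f|\leq Cw,\qquad|\nabla^2f|\leq Cw^2\log^2n=o(w),\qquad\sum w^2\leq C\log n,\qquad\sum w^4\leq Cm^{-2}.
\]
The field $\vartheta'=\nabla(\Gamma\mu-f)$ satisfies $\|\vartheta'\|^2\leq C\delta\log n$, and $\|\vartheta'\|_3+\|\nabla f\|_3\leq C$. With $S=S_{\nabla f}$ we have $\ip\mu h=S+S_{\vartheta'}+O(1)$. We will show that, for $0\leq\lambda\leq2$ and large $n$,
\begin{equation}\label{Eq:Smooth}
\log\E e^{\lambda S}=\tfrac12\kappa\lambda^2\|\nabla f\|^2+O(\sqrt\delta\log n).
\end{equation}
This is enough. Indeed $\|\nabla f\|^2=\ip\mu{\Gamma\mu}+O(\sqrt\delta\log n)$, and $\E\exp(\delta^{-1/2}|S_{\vartheta'}|)\leq C_\delta n^C$ by Lemma \ref{Lemma:Moments}(b). H\"older's inequality with exponent $\delta^{-1/2}$, used in both directions, then proves the theorem with error $O(\sqrt\delta\log n)$. Finally, $\delta$ is arbitrary.

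\emph{Step 2: the current is nearly local.} Choose local functions such that $g^\alpha=\be_\alpha+\nabla\varphi_1^\alpha$ and $c^\alpha=\be_\alpha+\curl\varphi_2^\alpha$ are within $\sqrt\delta$ of $\bg^\alpha$ and $\bc^\alpha$ in their respective norms. On the torus put
\[
Y_e=\sum_\alpha(c_e^\alpha-\bar rp_eg_e^\alpha)^2/p_e .
\]
By Lemma \ref{Lemma:Corrector} and uniform integrability, $\E Y_e\leq C\delta$ for large $n$. Write $w_e=w(x)$ for $e=\{x,x+\be_\alpha\}$. The infinitesimal form of Lemma \ref{Lemma:Compare}(a) is $\sum_e\dot p_e^2/p_e\leq\|\dot\xi\|^2$. It shows that $\sum w_e^2Y_e$ and $\sum w_e^2/p_e$ have squared $\zeta$-gradients at most $C_\delta\sum w_e^4p_e^{-3}$. By (G2) and Theorem \ref{Thm:Elliptic}, their centered $L^k$ norms are $O_{k,\delta}(1/m)$. So with overwhelming probability
\begin{equation}\label{Eq:Good}
\sum_ew_e^2Y_e\leq C\delta\log n,\qquad\sum_ew_e^2/p_e\leq C\log n .
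\end{equation}
Define
\[
J=\nabla f+\curl\sum_\alpha\varphi_2^\alpha\nabla_\alpha f,\qquad W=f+\sum_\alpha\varphi_1^\alpha\nabla_\alpha f .
\]
Pointwise, $J=\sum_\alpha c^\alpha\nabla_\alpha f+o(w)$ and $\nabla W=\sum_\alpha g^\alpha\nabla_\alpha f+o(w)$. Let $I$ be the field of Lemma \ref{Lemma:Moments}(a) for $\vartheta=\nabla f$. Then $J-I$ is divergence free, while $I-\bar rp\nabla W$ is $p$ times a gradient. These two fields are orthogonal for the weight $1/p$. Hence $\|J-I\|^2\leq\sum_e(J-\bar rp\nabla W)_e^2/p_e$, and on the event (\ref{Eq:Good})
\begin{equation}\label{Eq:Current}
\Big\|I-\sum_\alpha c^\alpha\nabla_\alpha f\Big\|^2\leq C\delta\log n,\qquad\|I\|^2\leq C\log n .
\end{equation}

\emph{Step 3: the Laplace transform.} Let
\[
\Theta_\rho=\ip{\nabla_\zeta S(\zeta)}{\nabla_\zeta S(\zeta^\rho)}=\ip{(\psi'I)(\zeta)}{(\psi'I)(\zeta^\rho)}.
\]
By (\ref{Eq:Current}), with overwhelming probability we may replace both copies of $I$ by $\sum_\alpha c^\alpha\nabla_\alpha f$ at a cost $O(\sqrt\delta\log n)$. What remains is a sum of terms with finite range of dependence, bounded by $C_\delta w^2$. By Hoeffding's inequality it is within $1$ of its mean with overwhelming probability. Evaluating the mean by (\ref{Eq:Kappa}), we find that with overwhelming probability
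\[
\Theta_\rho=\Lambda(\rho)\|\nabla f\|^2+O(\sqrt\delta\log n).
\]
By (G3), $\E[Se^{\lambda S}]=\lambda\int_0^1\E[e^{\lambda S}\Theta_\rho]\dif\rho$. The exceptional event contributes $o(1)$, because $\E e^{2\lambda S}$ and $\E\Theta_\rho^4$ are at most $n^C$ by Lemma \ref{Lemma:Moments} and Theorem \ref{Thm:Elliptic}. Divide by $\E e^{\lambda S}\geq1$ and integrate in $\lambda$ to obtain (\ref{Eq:Smooth}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Main}(b)}]
Let $\lambda=\min(1,\beta^{-1/2})$ and $z=2/\lambda+2\beta\lambda$, so that $\gamma=2/z$. By (\ref{Eq:Tauber}) it is enough to prove $\theta(t)=t^{2/z+o(1)}$.

\emph{Upper bound.} Since $\lambda\leq1$, Theorem \ref{Thm:GFF} gives
\[
\E Z^\lambda\leq\sum_x\E e^{\lambda s_xh_x}=n^{2+2\beta\lambda^2+o(1)}=n^{\lambda z+o(1)}.
\]
Fix $\delta>0$ and choose $n\sim t^{-1/(z+\delta)}$. By (\ref{Eq:QZ}), $\P(Q(t)\leq1)\to1$. By Lemma \ref{Lemma:Compare}(a), $\sqrt{Q(t)}$ is $L$-Lipschitz in $\zeta$, so (G1) yields $n^2\theta_n(t)=\E Q(t)\leq C$. Now (\ref{Eq:FiniteSize}) gives $\theta(t)\leq Cn^{-2}\log^2n=t^{2/(z+\delta)+o(1)}$.

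\emph{Lower bound.} Fix a large integer $K$, let $b\to\infty$ through the integers, and put $n=2b^{K+3}$ and $r_l=2b^{K-l}$. For an even site $o$ consider the box $B=o+B_{3r_0}$. Let $Z_+(B)$ and $Z_-(B)$ be the sums of $e^{s_xh_x}$ over its even and odd sites. Call $B$ \emph{rich} if $Z_+(B)Z_-(B)\geq b^{2Kz-2}$. We claim that
\begin{equation}\label{Eq:Rich}
\P(B\text{ is rich})\geq b^{-4-o(1)}.
\end{equation}

Build two trees of depth $K$, rooted at $o$ and at the odd site $o'=o+(r_0+1)\be_1$. The children of a node $x$ of level $l$ are the sites $x+r_{l+1}y$ with $y\in\Z^2$ and $|y|\leq b/4$. All descendants of $x$ have its parity and lie within $r_l/3$ of it. Attach to $x$ the measure $\mu_x=\un(x,r_l-2)$, which is a point mass at a leaf. To a child $x'$ of $x$ attach the increment $s_x(\mu_{x'}-\mu_x)$.

Take one or two leaves in each tree, and the increments along their branches. If two branches have their last common node at level $l<K$, discard the increment of level $l+1$ on the second one. By (\ref{Eq:Green}), the remaining distinct increments $\nu_1,\ldots,\nu_k$ satisfy
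\[
\ip{\nu_i}{\Gamma\nu_{i'}}=\frac{\delta_{ii'}}{2\pi}\log b+O(1).
\]
Put $a=4\beta\lambda$ and $\iota=a^2/(8\beta)$. Then $\iota\leq2$ and $2-\iota+a=z$. Theorem \ref{Thm:GFF} and the G\"artner--Ellis theorem give
\[
\P\big(\ip{\nu_i}h\geq a\log b\text{ for all }i\big)=b^{-k\iota+o(1)}.
\]
This holds along every sequence of choices of leaves, hence uniformly.

Let $N_+$ and $N_-$ count the leaves of the two trees whose $K$ increments all satisfy this inequality. Each tree has $b^{2K+o(1)}$ leaves, and at most $Cb^{2(2K-l)}$ pairs of leaves with last common node at level $l$. Therefore
\begin{align*}
\E[N_+N_-]&=b^{2K(2-\iota)+o(1)},\\
\E[(N_+N_-)^2]&\leq b^{o(1)}\Big(\sum_{l=0}^Kb^{(2K-l)(2-\iota)+\iota}\Big)^2\leq b^{4+o(1)}\big(\E[N_+N_-]\big)^2 .
\end{align*}
By the Paley--Zygmund inequality, $N_+N_-\geq\frac12\E[N_+N_-]$ with probability at least $b^{-4-o(1)}$. Furthermore
\[
Z_+(B)Z_-(B)\geq N_+N_-\,b^{2Ka}e^{\ip{\mu_o-\mu_{o'}}h}.
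\]
The measure $\mu_o-\mu_{o'}$ has bounded $\Gamma$-energy. By Theorem \ref{Thm:GFF} and Markov's inequality, the last factor is at least $1/b$ outside an event of probability $O(b^{-5})$. This proves (\ref{Eq:Rich}).

Now set $t=b^{1-Kz}$. Suppose that $\min_ep_e\geq1/b$; by Theorem \ref{Thm:Elliptic} this fails with probability $O(b^{-5})$. We show that for every $k\in\R^{\T}$ a rich box contributes at least $c/(b\log n)$ to the right side of (\ref{Eq:Expand}). Let $\ell_x=s_xk_x$, so that $|k_x+k_y|=|\ell_x-\ell_y|$ on edges. If the oscillation of $\ell$ on $B$ is at most $1$, then
\[
t\sum_{x\in B}e^{v_x^0+k_x}\geq2te^{-1/2}\sqrt{Z_+(B)Z_-(B)}\geq1 .
\]
Otherwise $\sum_{\{x,y\}\subset B}\min((\ell_x-\ell_y)^2,1)\geq c/\log n$, because effective resistances in the box are at most $C\log n$. The contribution is then bounded below using $\phi(u)\geq\frac13\min(u^2,1)$.

The torus contains $cb^6$ disjoint boxes of this kind, and all terms of (\ref{Eq:Expand}) are non-negative. Hence (\ref{Eq:Rich}) gives $\E[M(t)-M(0)]\geq b^{1-o(1)}$. On the other hand, by Theorem \ref{Thm:GFF} we may choose $t_0=n^{-C}<t$ with $t_0\E Z\leq1$. By (\ref{Eq:QZ}) and the monotonicity of $Q$,
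\[
\E[M(t)-M(0)]\leq1+\E Q(t)\log(t/t_0).
\]
Thus $n^2\theta_n(t)\geq b^{1-o(1)}$. This dominates the error in (\ref{Eq:FiniteSize}), so $\theta(b^{1-Kz})\geq b^{-2(K+3)}$ for large $b$. Since $\theta$ is increasing,
\[
\limsup_{t\to0}\frac{\log\theta(t)}{\log t}\leq\frac{2(K+3)}{Kz-1}.
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:CLT}}]
Covariances of free semicircular elements add. So ${\bf S}_m$ is a lattice mixture with log-variances $\log(m^{-1}\sum_{i=1}^me^{\sigma\zeta_{e,i}})$. This variable is a $\sigma$-Lipschitz function of a Gaussian vector, and it has a continuous positive density. The increasing map $\psi$ that sends the standard Gaussian law to its law is therefore $C^1$ with $\psi'>0$. The Gaussian isoperimetric inequality gives $\psi'\leq\sigma$. After centering, Theorem \ref{Thm:Main} applies.
\end{proof}

\end{document}
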